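# Testing Conditional Independence at the Birthday Bound using Kolmogorov Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Compression-based causal discovery is justified in two steps. A criterion is stated in terms of Kolmogorov complexity, and a computable code is then substituted for it. We determine how many samples the ideal criterion needs, and what the substitution costs.

Let $T$ be the number of rows of a conditional probability table. If the causal mechanisms are algorithmically independent, the ideal criterion tests conditional independence and finds Markov blankets from about $T^{1/2}$ samples, however complex the mechanisms are. No procedure has a smaller exponent. Under the same assumption, every computable test needs order $T^{6/7}$ samples, and every computable decomposable score, including fNML, BIC and BDeu, needs about $T$. The last bound holds even for strongly faithful networks, whose equivalence class the ideal score recovers from about $T^{6/7}$ samples.

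## 1 Introduction

Causal discovery on discrete data is limited by the size of its contingency tables. Conditioning on $d$ binary variables splits a sample into $T=2^d$ strata, and for moderate $d$ most of them are empty.

As an example, let $f$ be a random Boolean function and suppose that either $Y=f(Z)$ or $Y=f(Z)\oplus U$. The two cases look the same until a value of $Z$ repeats, which takes about $\sqrt T$ samples. For noise-free labels, this birthday bound is essentially sufficient to select the relevant features (Beretta et al., 2026). Noise makes the problem harder. Canonne et al. (2018) show that testing $Y\perp U\mid Z$ at constant distance takes $\Theta(T^{6/7})$ samples in the worst case. Kim et al. (2023) attain this rate with permutation tests, and Seyfried et al. (2025) study the problem for conditional mutual information (CMI).

Marx and Vreeken (2019) start instead from *algorithmic* independence, which asks whether one column of the data shortens the description of another. They replace Kolmogorov complexity by stochastic complexity, observe signs of sub-linear sample complexity, and leave a theoretical analysis open. This raises two questions about the approach as a whole. Is the ideal criterion sample efficient? If so, can any computable code inherit its efficiency?

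Closest to our work are the algorithmic Markov condition of Janzing and Schölkopf (2010) and the classical comparison of algorithmic and Shannon information (Grünwald and Vitányi, 2004). The former explains why the ideal criterion accepts true independences. The latter has an error of the order of the complexity of the distribution, which is at least of order $T$ for generic tables. Neither gives power on sub-linear samples.

We answer both questions under the postulate behind the approach, that mechanisms are algorithmically independent. The sample complexities are as follows, up to factors polynomial in the number of variables, the inverse strength of dependence, and the slack in the postulate.

| Task | Kolmogorov complexity | Best computable choice |
|---|---|---|
| Conditional independence test | $T^{1/2}$, optimal | $T^{6/7}$ |
| Markov blanket, by a score | $T^{1/2}$, optimal | $T$ |
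| Equivalence class of a strongly faithful network, by a decomposable score | at most $T^{6/7}$ | $T$ |

The square root has a simple cause. Under independent mechanisms, a compressor gains almost nothing from being told the distribution of the causes. The ideal criterion is therefore as powerful as a test that *knows* this distribution.

The bound for scores uses only that each parent set is scored on its own. It thus also separates score-based from constraint-based learning, which coincide for certain cross-entropy criteria (Cowell, 2001) and have been compared empirically by Scutari et al. (2019).

The longer proofs are in the appendix.

## 2 Independence of Data and of Mechanisms

All variables are binary and logarithms are to base two. We observe $n$ i.i.d. rows of features $X=(X_1,\dots,X_p)$ and a target $Y$. We write $x$ and $y$ for the data, $x_S$ for the columns in a set $S$, and $\ell(\cdot)=-\log P(\cdot)$ for code lengths under the true distribution. Given $d\le p$ and an error probability $\delta$, we set
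$$T=2^d,\qquad \lambda=\lceil (d+2)\log(2p)+\log(n/\delta)\rceil .$$
The positive constants $c,C$ depend at most on the universal machine.

**Definition 1.** A *model* consists of a string $\pi$, from which a fixed algorithm computes the rational distribution of $X$, a set $M$ of at most $d$ features, and a rational table $\theta=P(Y\mid X_M)$ that generates $Y$ from $X$. We call $M$ an *$\varepsilon$-separated Markov blanket* if $I(Y;X\mid X_S)\ge\varepsilon$ for all $S\not\supseteq M$ with $|S|\le d$.

We use two proxies for CMI. Coding $Y$ by $\pm1$, let $\mu=\mathbb E[Y\mid X]$ and $\Delta_S=\mathbb E(\mu-\mathbb E[\mu\mid X_S])^2$. The binary entropy satisfies $|h(a)-h(b)|\le2\sqrt{|a-b|}$, so Jensen's inequality gives
$$I(Y;X\mid X_S)\le\sqrt2\,\Delta_S^{1/4}. \tag{1}$$
For $\{0,1\}$-valued $X_u,X_v$, let $D(u,v\mid S)=\mathbb E\,|\mathrm{Cov}(X_u,X_v\mid X_S)|$. Every cell of a $2\times2$ table differs from the product of its marginals by $t=|\mathrm{Cov}|$, so the mutual information of the table is at most $4t\log(1/t)\le5\sqrt t$. Together with Pinsker's inequality, this gives
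$$D(u,v\mid S)^2\le I(X_u;X_v\mid X_S)\le5\sqrt{D(u,v\mid S)}. \tag{2}$$

### 2.1 Algorithmic Independence

Let $K$ denote prefix Kolmogorov complexity. We use its subadditivity and three further standard facts (Li and Vitányi, 2008).

- **Chain rule.** $K(a,b\mid s)=K(a\mid s)+K(b\mid a,K(a\mid s),s)+O(1)$. If $a$ has length $O(np)$, dropping $K(a\mid s)$ from the condition costs $O(\lambda)$.
- **Coding.** If a prefix program of length $j$ computes a sub-probability $Q$ from $s$, then $K(a\mid s)\le-\log Q(a)+j+O(1)$.
- **No hypercompression.** If $a$ has conditional law $Q$ given $s$, then $K(a\mid s)\ge-\log Q(a)-\lambda$ with probability at least $1-2^{-\lambda}$.

The following is the postulate of Janzing and Schölkopf (2010), with its slack made explicit.

**Definition 2.** Strings $\theta_1,\dots,\theta_k$ are *$\kappa$-independent* if $\sum_iK(\theta_i)\le K(\theta_1,\dots,\theta_k)+\kappa$. A model is $\kappa$-independent if $\pi$ and $\theta$ are. A Bayesian network is $\kappa$-independent if its rational tables, listed with their parent sets, are.

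**Example 1.** Draw $\pi$ and $\theta$ independently from computable priors $\Pi_1,\Pi_2$. By coding and no hypercompression, with probability $1-\delta$ they are $\kappa$-independent for $\kappa=K(\Pi_1)+K(\Pi_2)+\log(1/\delta)+O(1)$. The complexities of $\pi$ and $\theta$ themselves may be arbitrarily large.

### 2.2 Decomposable Scores

**Definition 3.** A *decomposable score* assigns to each variable $v$ and each candidate set $S$ of at most $d$ parents a real function of the columns $(x_v,x_S)$. This function may depend on $v$, $S$ and all size and accuracy parameters. The score of a DAG is the sum over its nodes. A score *succeeds* if all its minimizers are correct. It is *computable* if an algorithm can compare the scores of two parent sets of a node.

BIC, BDeu with rational hyperparameter, fNML and qNML are computable decomposable scores, since they are logarithms of algebraic numbers. Their ideal counterpart is the *Kolmogorov score* $K(x_v\mid x_S)+\tau|S|$, where $\tau$ is a penalty per edge.

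## 3 Kolmogorov Complexity of a Sampled Column

We first show that the distribution of the causes is of little use for describing the effect. This is a finite-sample form of an observation of Schölkopf et al. (2012), and the argument follows Levin's (1984) conservation of independence. Write $\pi^*=(\pi,K(\pi))$.

**Lemma 1.** *In a $\kappa$-independent model, with probability at least $1-2^{-\lambda}$,*
$$K(y\mid x_M)\le K(y\mid x,\pi^*)+\kappa+O(\lambda).$$

**Proof:** Let $r=K(\theta\mid x_M,y)$. Expanding $K(y,\theta\mid x_M)$ by the chain rule, and bounding it by describing $\theta$ first, we get
$$K(y\mid x_M)+r\le K(\theta)+\ell(y\mid x)+O(\lambda). \tag{3}$$
The chain rule and $\kappa$-independence give $K(\theta\mid\pi^*)\ge K(\theta)-\kappa-O(1)$. We apply no hypercompression to $(x,y)$, given the fixed string $(\theta,K(\theta\mid\pi^*),\pi^*)$. With probability at least $1-2^{-\lambda}$, this yields
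$$K(\theta,x,y\mid\pi^*)\ge K(\theta)-\kappa+\ell(x)+\ell(y\mid x)-O(\lambda). \tag{4}$$
Describing first $x$, then $y$, and then $\theta$ shows
$$K(\theta,x,y\mid\pi^*)\le\ell(x)+K(y\mid x,\pi^*)+r+O(\lambda). \tag{5}$$
By (4) and (5), $K(\theta)+\ell(y\mid x)-r\le K(y\mid x,\pi^*)+\kappa+O(\lambda)$. Substituting into (3) proves the claim. $\square$

No error term here depends on the size of $\pi$ or $\theta$.

### 3.1 Link to Randomization Tests

When the law of $X$ is known, one can test $Y\perp X\mid X_S$ by redrawing $x$ given $x_S$ (Candès et al., 2018). Following Grünwald et al. (2024), we express such tests as bets. An *$S$-bet* is a function $E(x,y)\ge0$ with
$$\sum_{x'}P(x'\mid x_S)\,E(x',y)\le1\qquad\text{for all possible }x_S\text{ and all }y .$$
A randomization test of level $\alpha$ yields the bet $\mathbf 1\{\text{reject}\}/\alpha$.

**Lemma 2.** *Let $|S|\le d$. With probability at least $1-2^{-\lambda}$, every $S$-bet $E$ that is computed from $\pi$ by a prefix program of length $j$ satisfies*
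$$K(y\mid x_S)\ge K(y\mid x,\pi^*)+\log E(x,y)-j-O(\lambda).$$

**Proof:** Coding with the sub-probability $P(\cdot\mid x_S)E(\cdot,y)$ gives
$$K(x\mid y,x_S,\pi^*)\le\ell(x\mid x_S)-\log E(x,y)+j+O(\lambda).$$
By no hypercompression, $K(x\mid x_S,\pi^*)\ge\ell(x\mid x_S)-\lambda$ with the stated probability. Expanding $K(x,y\mid x_S,\pi^*)$ in both orders gives
$$K(y\mid x_S,\pi^*)+K(x\mid y,x_S,\pi^*)\ge K(x\mid x_S,\pi^*)+K(y\mid x,\pi^*)-O(\lambda).$$
We combine these three bounds and use $K(y\mid x_S)\ge K(y\mid x_S,\pi^*)-O(1)$. $\square$

By Lemmas 1 and 2, the difference $K(y\mid x_S)-K(y\mid x_M)$ collects the evidence of every simple randomization test, although it has no access to $\pi$. It remains to exhibit one good bet.

**Lemma 3.** *For every model and every $|S|\le d$, there is an $S$-bet, computed from $\pi$ by a program of length $O(\lambda)$, such that with probability at least $1-2\cdot2^{-\lambda}$,*
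$$\log E(x,y)\ge\frac{c\,n^2\Delta_S^2}{n\Delta_S+T\lambda}-O(\lambda).$$

The proof is in Appendix A.1.

## 4 Kolmogorov Complexity based Discovery

We can now state our main inequality.

**Theorem 1.** *In a $\kappa$-independent model, with probability at least $1-\delta$, all sets $S$ with $|S|\le d$ satisfy*
$$K(y\mid x_S)-K(y\mid x_M)\ \ge\ \frac{c\,n^2\Delta_S^2}{n\Delta_S+T\lambda}-\kappa-C\lambda .$$

**Proof:** Combine Lemmas 1 to 3. There are at most $(2p)^d$ sets $S$, so the failure probability is at most $(1+3(2p)^d)2^{-\lambda}\le\delta$. $\square$

### 4.1 Tests and Markov Blankets

In the *testing problem*, the features are a bit $U$ and a block $Z$ of $d-1$ bits. Under $H_0$ we have $M=Z$. Under $H_1$ we have $M=Z\cup\{U\}$ and $I(Y;U\mid Z)\ge\varepsilon$.

**Theorem 2.** *Let $\tau=\kappa+C\lambda+1$, with $C$ as in Theorem 1, and let*
$$n\ge T^{1/2}\,\mathrm{poly}(d,\log p,\kappa,1/\varepsilon,\log(1/\delta)).$$
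*In every $\kappa$-independent model, the following hold with probability at least $1-\delta$.*

*(a) In the testing problem, rejecting $H_0$ if and only if $K(y\mid z)-K(y\mid z,u)\ge\tau$ gives the correct answer.*

*(b) If $M$ is $\varepsilon$-separated, then $M$ is the unique minimizer of the Kolmogorov score of $Y$.*

**Proof:** We work on the event of Theorem 1. Every $S$ then has $K(y\mid x_S)-K(y\mid x_M)>-\tau$. If $I(Y;X\mid X_S)\ge\varepsilon$, then $\Delta_S\ge\varepsilon^4/4$ by (1). The first term in Theorem 1 is at least $\frac c2\min\{n\Delta_S,n^2\Delta_S^2/(T\lambda)\}$, so for the stated $n$ such a set has $K(y\mid x_S)-K(y\mid x_M)>d\tau$.

For (a), apply the first bound to $S=Z\cup\{U\}$ under $H_0$, and the second to $S=Z$ under $H_1$. For (b), apply the first bound to the proper supersets of $M$, and the second to all sets that do not contain $M$. $\square$

Theorem 2 assumes neither faithfulness nor positivity, and the features may be arbitrarily dependent. Its exponent cannot be improved.

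**Theorem 3.** *For $\varepsilon=1/3$ and some $\kappa=O(\log d)$, any procedure, computable or not, that solves either task of Theorem 2 with probability $2/3$ needs $\Omega(T^{1/2})$ samples.*

**Proof:** Let $(Z,U,U')$ be uniform and let $f$ be a uniformly random Boolean function. Consider $Y=f(Z)$, $Y=f(Z)\oplus U$ and $Y=f(Z)\oplus U'$. Since $K(\pi)=O(\log d)$, all these models are $O(\log d)$-independent.

With $U'$ omitted, the first two are instances of $H_0$ and $H_1$. The last two have different Markov blankets. These are $1/3$-separated with probability $1-o(1)$, because by Hoeffding's inequality $f$ changes along at least a third of the cube edges in every direction.

If no value of $Z$ repeats, then in all three cases $y$ is uniform and independent of $x$. A repetition has probability at most $n^2/T$. $\square$

### 4.2 Causal Graphs

When the causal order is unknown, a conditioning set may contain effects, and Theorem 1 no longer applies to it. We therefore need a bound that assumes nothing about the mechanisms.

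**Lemma 4.** *For any distribution, any $|S|\le d$ and distinct $u,v\notin S$, write $D=D(u,v\mid S)$. With probability at least $1-3\cdot2^{-\lambda}$,*
$$K(x_v\mid x_S)-K(x_v\mid x_S,x_u)\ge c\,nD^4\min\{1,nD/T\}^6-O(\lambda).$$

The proof is in Appendix A.2. As in Zhang and Spirtes (2003), we use a quantitative form of faithfulness. A network is *$\varepsilon$-faithful* if $I(X_u;X_v\mid X_S)\ge\varepsilon$ whenever $|S|\le d$ and $S$ does not d-separate $u$ and $v$.

**Theorem 4.** *Let $G$ be the graph of a $\kappa$-independent, $\varepsilon$-faithful network on $p$ variables with in-degree at most $d$. Set $\beta=Cp(\kappa+p\lambda)$ for a sufficiently large $C$, and $\tau=3\beta$. If*
$$n\ge T^{6/7}\,\mathrm{poly}(p,\kappa,1/\varepsilon,\log(1/\delta)),$$
*then with probability at least $1-\delta$, every minimizer of the Kolmogorov score is Markov equivalent to $G$.*

**Proof:** Write $L(G')=\sum_vK(x_v\mid x_{\mathrm{pa}_{G'}(v)})$. Every DAG $G'$ of in-degree at most $d+1$ yields a description of $x$, so
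$$L(G')\ge K(x)-\beta. \tag{6}$$

Fix a topological order of $G$. By subadditivity, the table of a node and the list of all earlier tables are $(\kappa+O(p\lambda))$-independent. Lemma 1 thus gives $K(x_v\mid x_{\mathrm{pa}_G(v)})\le K(x_v\mid x_{<v})+\kappa+O(p\lambda)$. Summing with the chain rule, we get $L(G)\le K(x)+\beta$. With probability at least $1-\delta$, this holds together with Lemma 4 for all triples $(u,v,S)$.

Let $\hat G$ be a minimizer. By (6) and $\tau>2\beta$, it has at most as many edges as $G$. Moreover, $L(\hat G)\le K(x)+\beta+\tau pd$.

Let $u,v$ be non-adjacent in $\hat G$, with $u$ before $v$ in a topological order of $\hat G$, and put $S=\mathrm{pa}_{\hat G}(v)$. Applying (6) to $\hat G$ with the edge $u\to v$ added gives
$$K(x_v\mid x_S)-K(x_v\mid x_S,x_u)\le2\beta+\tau pd .$$
For the stated $n$, Lemma 4 and (2) force $I(X_u;X_v\mid X_S)<\varepsilon$. Hence $S$ d-separates $u$ and $v$ in $G$, as it does in $\hat G$.

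It follows that the skeleton of $G$ is contained in that of $\hat G$, and by the edge count the two are equal. In both graphs, the middle node of an unshielded triple with ends $u,v$ is a collider exactly when it is outside $S$. The graphs are therefore Markov equivalent (Verma and Pearl, 1990). $\square$

## 5 Limits of Computable Instantiations

We now show that these guarantees are lost when $K$ is replaced by anything computable. For a computable procedure, a bad instance can be found by exhaustive search. That instance has a short description, so its mechanisms share almost no information.

### 5.1 Computable Tests

A possibly randomized test is *computable* if its rejection probability is. We use Theorem 1.1 of Canonne et al. (2018). For a sufficiently small constant $\varepsilon_0$, it states that $\Theta(T^{6/7})$ samples are necessary and sufficient to distinguish, with probability $2/3$, the distributions with $Y\perp U\mid Z$ from those at total variation distance more than $\varepsilon_0$ from all of them. Their tester is efficient.

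**Theorem 5.** *There are constants $c,\varepsilon>0$ such that for every computable test, all large $d$ and all $n\le cT^{6/7}$, the test errs with probability above $1/3$ on some $O(d)$-independent instance of the testing problem.*

**Proof:** By the cited bound, the error exceeds $1/3$ on some distribution that is either conditionally independent or more than $\varepsilon_0$ from $P(U,Z)P(Y\mid Z)$. By continuity, we may take its tables to be rational. In the second case, Pinsker's inequality gives $I(Y;U\mid Z)\ge\varepsilon_0^2=:\varepsilon$.

The rational models with these properties can be enumerated from $n$ and $d$. The first one found has $K(\pi)+K(\theta)=O(\log(nd))=O(d)$. $\square$

### 5.2 Computable Scores

For scores the loss is larger. We construct a true and a false parent set whose data look alike when each set is inspected on its own.

The *maximal correlation* of two random objects is the largest correlation between a function of the first and a function of the second. For a sequence of independent pairs, it equals the maximum over the pairs (Witsenhausen, 1975).

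**Lemma 5.** *For large $d$, there is a random network $N_1$ of in-degree at most $d$ on $d+3$ variables, which form blocks $Z,A,B$ with $|A|=|B|$ and two single variables $W,Y$. Its graph is complete on $Z\cup A\cup B$, and its only other edges lead from $Z\cup A\cup\{W\}$ into $Y$. It ranges over a finite list of rational networks that is computable from $d$. Let $N_2$ be $N_1$ with $A$ and $B$ exchanged.*

*(i) With probability $1-o(1)$, we have $D(u,v\mid S)\ge d^{-C}$ whenever $S$ does not d-separate $u$ and $v$.*

*(ii) For $n\le T/d^{13}$, there is a part $\mathcal C$ of the sample that contains the columns of $Z,W,Y$ and has the same law under $N_1$ and $N_2$. Except on values of $\mathcal C$ of total probability $o(1)$, the following hold given $\mathcal C$. The laws of $x_A$ under $N_1$ and $N_2$ are at total variation distance $o(1)$, and so are those of $x_B$. Under either, $x_A$ and $x_B$ have maximal correlation $o(1)$.*

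The laws in (ii) include the randomness of the network. The proof is in Appendices A.3 to A.5.

**Theorem 6.** *Let $d$ be large, $n\le T/d^{13}$ and $\varepsilon=d^{-2C}$, with $C$ as in Lemma 5. For every decomposable score, there is an $\varepsilon$-faithful network on $d+3$ variables, of in-degree at most $d$, on which the score succeeds with probability below $2/3$. This holds both for the equivalence class and for the $\varepsilon$-separated Markov blanket of a sink. If the score is computable, the network can be chosen $O(d^2)$-independent.*

**Proof:** Let $\xi$ and $\zeta$ be the scores of the parent sets $Z\cup A\cup\{W\}$ and $Z\cup B\cup\{W\}$ for $Y$. Every edge into $Y$ lies in an unshielded collider involving $W$, so $Y$ is a sink with the same parents throughout the equivalence class. Exchanging these parents changes only the score of $Y$. In either task, success therefore requires $\xi<\zeta$ under $N_1$, and $\zeta<\xi$ under $N_2$.

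Condition on a typical $\mathcal C$ under $N_1$, and let $\rho=o(1)$ be a positive bound on the maximal correlation. Put $F(t)=\Pr(\xi<t)$. Breaking ties with independent randomness, let $V$ be the rank of $\xi$. Then $V$ is uniform on $[0,1]$, and almost surely $\xi<\zeta$ exactly when $V\le F(\zeta)$. Events concerning $V$ and $\zeta$ have covariance at most $\rho$. For $k=\lceil\rho^{-1/2}\rceil$, we get
$$\Pr(\xi<\zeta)\le\sum_{j=1}^k\Pr\left(\tfrac{j-1}k<V\le\tfrac jk,\ F(\zeta)>\tfrac{j-1}k\right)\le\mathbb EF(\zeta)+\frac1k+k\rho .$$
The right side is $\Pr(\xi'<\zeta')+o(1)$, where $\xi',\zeta'$ are independent with the marginals of $\xi,\zeta$.

Under $N_2$ the marginals are the same up to $o(1)$, so the same argument bounds $\Pr(\zeta<\xi)$ by $\Pr(\zeta'<\xi')+o(1)$. The two probabilities thus sum to at most $1+o(1)$. By averaging, some network satisfies the inequalities in Lemma 5(i), while the required comparison holds with probability below $2/3$. By (2), this network is $\varepsilon$-faithful, and hence the blanket of $Y$ is $\varepsilon$-separated.

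For a computable score, the inequalities in Lemma 5(i) and the bound on the comparison probability are decidable. The first network on the list that satisfies them is computable from $n$ and $d$. Each of its $d+3$ tables therefore has complexity $O(d)$, and so has the distribution of the features. $\square$

### 5.3 Discussion

The exponents in both lower bounds are attained. For tests, this is the upper bound of Canonne et al. For scores, $T\,\mathrm{poly}(p,1/\varepsilon,\log(1/\delta))$ samples make all plug-in entropies of at most $d+2$ variables accurate to $\varepsilon/\mathrm{poly}(p)$ (Paninski, 2003). The arguments for Theorems 2(b) and 4 then apply with $n\hat H$ in place of $K$ and a penalty of $cn\varepsilon/p^2$ per edge.

The first part of Theorem 6 also covers the Kolmogorov score. Independence of mechanisms therefore cannot be dropped from Theorems 2(b) and 4.

On $\varepsilon$-faithful networks, running the tester of Canonne et al. on all triples recovers the equivalence class from $T^{6/7}\mathrm{poly}(p,1/\varepsilon)$ samples. By Theorem 6, no computable decomposable score matches this constraint-based algorithm.

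The lower bounds concern the worst case. Their instances have short descriptions but may be very slow to generate, and they do not rule out good computable scores for a specified prior on the mechanisms.

## 6 Conclusion

Under independent mechanisms, algorithmic independence decides conditional independence and identifies Markov blankets at the birthday bound. Requiring computability raises the exponent from $1/2$ to $6/7$ for tests, and to $1$ for scores. The substitution of a computable code for Kolmogorov complexity thus has a cost that no choice of code avoids.

We leave open whether the exponent $6/7$ in Theorem 4 can be lowered, and whether faithfulness can be removed from that theorem.

## A Extended Theory

### A.1 Proof of Lemma 3

Write $\Delta=\Delta_S$ and $m=\lfloor n/(2\lambda)\rfloor$. If $m\Delta<32$, then $n\Delta=O(\lambda)$ and $E=1$ suffices. We assume otherwise, so that $m\ge n/(4\lambda)$.

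In $L^2(P_X)$, consider the space
$$\mathcal W=\{\varphi(X_M)-\mathbb E[\varphi(X_M)\mid X_S]:\varphi\text{ real-valued}\},$$
which has dimension at most $T$. The orthogonal projection of $\mu$ onto $\mathcal W$ is $\nu=\mu-\mathbb E[\mu\mid X_S]$, with $\|\nu\|^2=\Delta$ and $|\nu|\le2$. Let $k$ be the kernel of this projection. It is rational, it is computable from $(\pi,M,S)$, and $\mathbb E\,k(X,X)\le T$.

**Estimating a direction.** Take $\lambda$ disjoint batches of $m$ rows from the first half of the sample. For a batch with rows $(x^i,y^i)$, put $g=\frac1m\sum_iy^ik(x^i,\cdot)$. Then
$$\mathbb Eg=\nu,\qquad \mathbb E\|g\|^2\le\Delta+T/m=:V .$$
Moreover, $\langle g,\nu\rangle=\frac1m\sum_iy^i\nu(x^i)$ has mean $\Delta$ and variance at most $\Delta/m$.

Call the batch *good* if $\langle g,\nu\rangle\ge\Delta/2$ and $\|g\|^2\le8V$. By the inequalities of Chebyshev and Markov, this has probability at least $3/4$. Some batch is therefore good with probability at least $1-2^{-\lambda}$.

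**Betting on it.** Choose a power of two $a$ with $\Delta/(256V)<a\le\Delta/(128V)$. Let $h$ be $ag$ clipped to $[-\frac14,\frac14]$, and let $\psi=h-\mathbb E[h\mid X_S]$. The bet of the batch is
$$\prod_{i>n/2}\big(1+y^i\psi(x^i)\big).$$
This is an $S$-bet, because $|\psi|\le\frac12$ and $\mathbb E[\psi\mid X_S]=0$. We let $E$ be the average of the $\lambda$ bets. Given $\pi$, it is specified by $n,\lambda,M,S,a$, which take $O(\lambda)$ bits.

Fix a good batch. Since $(|t|-\frac14)_+\le t^2$, a fresh row satisfies
$$\mathbb E[Y\psi]=\langle\nu,h\rangle\ge a\langle\nu,g\rangle-2a^2\|g\|^2\ge a\Delta/2-16a^2V,\qquad\mathbb E\psi^2\le8a^2V .$$
For $|t|\le\frac12$ we have $(1+t)^{-1}\le1-t+2t^2$. Hence
$$\mathbb E(1+Y\psi)^{-1}\le1-a\Delta/2+32a^2V\le e^{-a\Delta/4}.$$
By Markov's inequality, with probability at least $1-2^{-\lambda}$, the bet of this batch is at least $2^{-\lambda}e^{na\Delta/8}$. Finally,
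$$na\Delta\ge\frac{n^2\Delta^2}{256(n\Delta+4T\lambda)},$$
and averaging over the batches loses at most $\log\lambda$ bits. $\square$

### A.2 Proof of Lemma 4

We use the degree-four statistic of Canonne et al. (2018), calibrated by permutations as in Kim et al. (2023). Assume $n\ge4$. Within each stratum of $x_S$, group the rows into consecutive quadruples. For a quadruple with values $u_1,\dots,u_4$ and $v_1,\dots,v_4$, put
$$h=(u_1-u_2)(v_1-v_2)(u_3-u_4)(v_3-v_4)\in\{-1,0,1\},$$
and let $H$ be the sum over all quadruples.

**From $H$ to code lengths.** Let $\mathcal O$ be the orbit of $x_v$ under swapping $v_1$ and $v_2$ in any collection of quadruples. Given $x_S$ and $\mathcal O$, the column $x_v$ is uniform on $\mathcal O$. The orbit, represented by its least element, is computable from $(x_S,x_v)$. By the chain rule and no hypercompression, with probability at least $1-2^{-\lambda}$,
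$$K(x_v\mid x_S)\ge K(\mathcal O\mid x_S)+\log|\mathcal O|-O(\lambda).$$

Random swaps multiply the at most $n/4$ terms $h$ by independent signs. By Hoeffding's inequality, at most a fraction $\exp(-2H_+^2/n)$ of $\mathcal O$ has a statistic of $H$ or more. We describe $x_v$ by $\mathcal O$, by $H$, and by its index among these elements. This gives
$$K(x_v\mid x_S,x_u)\le K(\mathcal O\mid x_S)+\log|\mathcal O|-2H_+^2/n+O(\lambda).$$
The difference in the lemma is thus at least $2H_+^2/n-O(\lambda)$.

**The size of $H$.** Let stratum $z$ have probability $q_z$, covariance $c_z$ and $N_z$ rows. Then $\Psi=\mathbb E[H\mid x_S]=4\sum_z\lfloor N_z/4\rfloor c_z^2$, and changing one row changes $\Psi$ by at most one. The inequalities of Hoeffding and McDiarmid give $H\ge\mathbb E\Psi-O(\sqrt{n\lambda})$ with probability at least $1-2\cdot2^{-\lambda}$.

Put $t=nq_z$. We have $\mathbb E\lfloor N_z/4\rfloor\ge(t-3)/4$. By splitting the sample in four, we also have $\mathbb E\lfloor N_z/4\rfloor\ge(1-e^{-t/8})^4$. Together these give $\mathbb E\lfloor N_z/4\rfloor\ge ct\min\{1,t\}^3$.

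The strata with $q_z<D/T$ contribute at most $D/4$ to $D=\sum_zq_z|c_z|$. Applying Cauchy–Schwarz to the others yields
$$\mathbb E\Psi\ge c\,nD^2\min\{1,nD/T\}^3 .$$
Since $H_+^2\ge\frac12(\mathbb E\Psi)^2-O(n\lambda)$, the lemma follows. $\square$

### A.3 The Networks of Lemma 5

We hide a difference in information by matching moments, as in the lower bounds for entropy estimation of Valiant and Valiant (2011) and Wu and Yang (2016).

Let $J\in\{1,\dots,d\}$ have $\Pr(J=j)\propto\binom{2d}{d+j}j^{-2}$. The normalizing constant is at most $2\binom{2d}d$. A finite difference of order $2d$ annihilates polynomials of lower degree, so $\sum_{j=-d}^d(-1)^j\binom{2d}{d+j}j^{2l}=0$ for $0\le l<d$. It follows that
$$\mathbb E[(-1)^JJ^{2l}]=0\quad(2\le l\le d),\qquad\mathbb E[(-1)^JJ^2]\le-\tfrac14 . \tag{7}$$

**Encoders.** Let $m$ be the least power of two with $m\ge d^6$, and let $k=\log m+2$. An *encoder* is a random channel from a bit $Y^*$ to $k$ bits. It is either *odd* or *even*, and it has $2m$ indices.

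Draw independent copies $J_1,\dots,J_m$ of $J$. Index $i\le m$ has weight $q_i=J_i^2/(2md^2)$, and it is *informative* if $J_i$ has the parity of the encoder. The other $m$ indices are uninformative *fillers*, which share the remaining weight equally. All weights lie in $[1/(2md^2),1/m]$.

The encoder also holds independent fair bits $f_i$, a uniformly random labelling of the indices by $\{0,1\}^{k-1}$, and a uniformly random position in $\{1,\dots,k\}$. On input $Y^*$, it draws an index $i$ according to the weights. It sets a *signal bit* to $Y^*\oplus f_i$ if $i$ is informative, and to a fresh fair bit otherwise. It outputs the label of $i$, with the signal bit inserted at the chosen position.

Let $\alpha\le\frac12$ be the total informative weight. Call the encoder *regular* if $|\alpha-\mathbb E\alpha|\le1/(32d^2)$. By Hoeffding's inequality, this fails with probability at most $2e^{-d^2/128}$. By (7), a regular odd encoder $A$ and a regular even encoder $B$ satisfy
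$$\alpha_A-\alpha_B\ge1/(16d^2). \tag{8}$$
Also $\alpha_B>0$, because the value $J=2$ alone contributes at least $1/(8d^2)$ to $\mathbb E\alpha_B$ for large $d$.

**Hard strata.** Let $A$ and $B$ have $k$ bits each, let $Z$ have $d+1-2k$ bits, and put $R=(Z,A,B)$. The variable $W$ is a fair bit independent of $R$. A value of $Z$ is *hard* if its Hamming weight is at least three. For large $d$ there are $T_0\ge T/(64d^{12})$ hard values, and they share a total probability of $d^{-6}$ equally.

Each hard stratum independently receives an odd encoder for $A$ and an even encoder for $B$, each conditioned on being regular. A row in this stratum is generated as follows.

1. Draw a fair bit $Y^*$. Independently, draw flags $F_B\le F_A$ in $\{0,1\}$ with means $\alpha_B$ and $\alpha_A$.
2. Run both encoders on $Y^*$ independently, each conditioned on its index being informative exactly when its flag is one.
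3. Set $Y=Y^*$ if $W=1$, and let $Y$ be a fresh fair bit otherwise.

Marginally, each block is the output of its encoder. The value of $A$ determines $F_A$. If $F_A=1$, it also determines $Y^*$. If $F_A=0$, then $(A,B)$ is independent of $Y^*$. Hence $Y\perp B\mid A,W$ in the stratum.

**Remaining strata.** Each value of $R$ of Hamming weight one or two has probability $d^{-4}$, and $R=0$ takes the remaining probability $1-O(d^{-2})$. For these values we set
$$\Pr(Y=1\mid R,W)=\big(1+W+W\,\mathbf 1\{Z\ne0\}\big)/4 .$$
This part is symmetric in $A$ and $B$. The whole distribution factorizes over the graph of Lemma 5. Table rows of probability zero are set to $\frac12$.

### A.4 Proof of Lemma 5(ii)

Let $\mathcal C$ consist of the columns of $Z,W,Y$ and of all rows outside the hard strata. Within hard strata, $(W,Y)$ is uniform whatever the encoders are. Thus $\mathcal C$ has the same law under $N_1$ and $N_2$, and given $\mathcal C$ the hard strata are independent.

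Since $n\le T_0/4$, the probability that some hard stratum has more than $d$ rows is at most $T_04^{-d}=o(1)$. We fix a value of $\mathcal C$ outside this event and consider a hard stratum with $t\le d$ rows.

**Marginals.** First omit the conditioning on regularity. Fix the $t$ inputs and a sequence of $t$ indices and signal bits, in which index $i\le m$ occurs $t_i$ times. After averaging over the bits $f_i$, the probability of this sequence is a constant multiple of
$$\Big(1-\sum_{i\le m}q_i\Big)^{t-\sum_it_i}\prod_{i\le m}q_i^{t_i}\varphi_i .$$
Here $\varphi_i$ is the probability of the signal bits at index $i$. It depends on $J_i$ only through whether $i$ is informative, and it does not depend on $J_i$ at all if $t_i\le1$.

Expanding the first factor gives terms $\prod_iJ_i^{2l_i}\varphi_i$ with $t_i\le l_i\le d$, whose expectations factorize over $i$. If $t_i\ge2$, then by (7) odd and even values of $J_i$ contribute equally to $\mathbb EJ_i^{2l_i}$. Each factor is therefore the same for odd and even encoders, and so is the law of the $t$ outputs.

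Conditioning on regularity in all strata changes the laws by at most $O(Te^{-d^2/128})=o(1)$.

**Maximal correlation.** By symmetry we work under $N_1$. Let $a,b$ be the $t$ outputs of the two blocks. Condition also on the weights, the flags, the inputs, the encoder of $B$, and $b$. The indices of $A$ are then independent, and by (8) each takes any given value with probability at most $16d^2/m$. They are all distinct with probability at least $1-\rho^2$, where $\rho^2=8/d^2$.

Given distinct indices, the random labelling, position and bits $f_i$ give $a$ a fixed law $Q$. Hence
$$\Pr(a\in\cdot\mid b,\mathcal C)=(1-\rho^2)Q+\rho^2Q_b$$
for some distributions $Q_b$. For any function $\varphi(a)$ of mean zero, it follows that
$$\mathrm{Var}\,\mathbb E[\varphi\mid b]\le\rho^4\,\mathbb E\int\varphi^2\,dQ_b\le\rho^2\,\mathbb E\varphi^2 .$$
The maximal correlation in the stratum is thus at most $\rho$. By Witsenhausen's theorem, the same bound holds for $x_A$ and $x_B$. $\square$

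### A.5 Proof of Lemma 5(i)

For a value $s$ of $X_S$, let $\det_s$ be the determinant of the $2\times2$ table $\Pr(X_u=\cdot,X_v=\cdot,X_S=s)$. Then $D(u,v\mid S)=\sum_s|\det_s|/\Pr(s)\ge\max_s|\det_s|$.

In the first three cases below, we take $s$ to be zero on $S\cap R$ and one on $S\cap\{W,Y\}$. The hard strata change $\det_s$ by $O(d^{-6})$, so we omit them there.

**Case 1: $u,v\in R$.** The diagonal entries are $\Omega(1)$ and $\Omega(d^{-4})$, and the other two are $O(d^{-3})$. Thus $\det_s=\Omega(d^{-4})$.

**Case 2: $\{u,v\}=\{W,Y\}$.** Setting $W=1$ raises the probability of $Y=1$ by at least $1/4$. Thus $\det_s=\Omega(1)$.

In all remaining d-connected triples we may take $u\in R$, and either $v=Y$, or $v=W$ and $Y\in S$.

**Case 3: $Z\not\subseteq S$.** Put $\gamma_j=\Pr(Z\ne0\mid X_u=j,X_{S\cap R}=0)$. Then $\gamma_0=O(d^{-2})$ and $\gamma_1\ge1/(d+1)$.

If $v=Y$, its conditional probability of being one is $\frac12+\frac{\gamma_j}4$ when $W\in S$, and $\frac38+\frac{\gamma_j}8$ otherwise. If $v=W$, its conditional odds are $2+\gamma_j$. The two rows of the table have masses $\Omega(1)$ and $\Omega(d^{-4})$, so $\det_s=\Omega(d^{-5})$.

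**Case 4: $Z\subseteq S$.** Here d-connection requires that $u\in A$, or that $u\in B$ and $A\not\subseteq S$. We work within one hard stratum and let $e$ be a value of the bits in $S\cap(A\cup B)$. Setting $W$ and $Y$ to one where they are conditioned on, the determinant for $(u,v)$ is $\frac12$, $\frac14$ or $\frac18$ times the determinant of the table $\Pr(X_u=\cdot,Y^*=\cdot,e)$. It suffices to bound the latter.

With probability at least $k^{-2}$, the variable $u$ is the signal bit of its block and, if $u\in B$, the signal bit of $A$ lies outside $S$. Assume this. Pick an informative index $i$ in the block of $u$. In the other block, pick a filler $i'$ if $u\in A$, and an informative $i'$ if $u\in B$. By (8) and the lower bound on the weights, the pair $(i,i')$ is drawn with probability $d^{-O(1)}$. Let $e$ agree with the labels of $i$ and $i'$, and set the signal bit of $B$ to zero if it lies in $S$.

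Put $m_y=\Pr(Y^*=y,e)$, and let $a_{l,y}$ be the probability that, in addition, the block of $u$ draws index $l$. These numbers do not depend on the bits $f_l$ of that block, and $a_{i,0},a_{i,1}\ge d^{-O(1)}$. The table has entries
$$\Pr(X_u=\sigma,Y^*=y,e)=\frac{m_y}2+\frac{(-1)^{\sigma+y}}2\sum_{l\text{ informative}}(-1)^{f_l}a_{l,y},$$
so its determinant is
$$\frac12\sum_{l\text{ informative}}(-1)^{f_l}\,(m_0a_{l,1}+m_1a_{l,0}).$$
The term $l=i$ has absolute value at least $a_{i,0}a_{i,1}$. For at least one of the two values of $f_i$, the whole sum does too.

Within a hard stratum, the value of $D$ therefore has expectation $d^{-O(1)}$. These values are bounded and independent across the $T_0$ hard strata. By Hoeffding's inequality and a union bound over the $2^{O(d)}$ triples, with probability $1-o(1)$ every such average is at least half its expectation. Multiplying by the total probability $d^{-6}$ of the hard strata gives $D(u,v\mid S)\ge d^{-O(1)}$. $\square$
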